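# Is the Consistency of NetCS Easy to Prove?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybridization is often modeled with level-1 networks under the network multispecies coalescent. Dai and Molloy's algorithm NetCS takes the tree of blobs of such a network on $n$ species, together with $k$ gene trees, and infers the hybrid vertex and circular order of every blob of degree at least 5. They showed that it is statistically consistent and runs in $O(n\log(n)k)$ time in fast mode, with $O(n\log n)$ quartet queries, and in $O(n^2\log(n)k)$ time otherwise. Here we give a short, self-contained proof for the same algorithm, in both modes. As in the original, the network is binary and metric, the tree of blobs is correct, and the gene trees are independent, complete, and error-free. Numerical parameters must be generic if the cut test is used. The proof opens each cycle into a path. One coalescent calculation on this path shows that a quartet query reveals whether the hybrid is present and, if so, which of the other three taxa lies in the middle. Each stage of NetCS then takes a few lines to verify, and no identifiability theorem or theory of subnetworks is needed.

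**2012 ACM Subject Classification** Applied computing → Molecular evolution

**Keywords and phrases** Phylogenetic Networks, Quartets, Statistical Consistency, Network Multispecies Coalescent

## 1 Introduction

Gene trees can disagree because species hybridize and because lineages sort incompletely. The network multispecies coalescent (NMSC) accounts for both effects [14]. Many methods for this model summarize gene trees by *quartet concordance factors (qCFs)*, the frequencies of the three unrooted trees on four species.

SNaQ [13] fits a level-1 network to qCFs by pseudo-likelihood, and NANUQ [2] converts them into distances. NANUQ+ [3] first estimates a tree of blobs and then resolves each blob into a cycle. Tabulating all qCFs is expensive, and Frohn *et al.* [9] showed that $O(n\log n)$ exact four-leaf subnetworks suffice to reconstruct a level-1 network. NetCS, due to Dai and Molloy [8], resolves the blobs from gene trees with $O(n\log n)$ queries once the tree of blobs is known.

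The main result of [8], Corollary 1 there, gives the consistency and running time of NetCS. Its proof is the only one we know of. It combines two lemmas on displayed quartets with results imported from three sources:

- the theory of qCFs on four-leaf subnetworks [5, 13], where the possible subnetworks are classified and their cycles removed by reduction lemmas;
- a consistency theorem for quartet hypothesis tests on networks [1];
- two results on finding subnetworks that contain a blob of degree 4 [7].

We prove the same result without these ingredients. NetCS only examines four taxa that attach to one cycle at four different vertices. At most one of their lineages passes through the hybrid vertex of that cycle, so conditioning on its route leaves a path. A single calculation on this path replaces the subnetwork theory. It also shows that the lowest qCF identifies a *median*, which makes the lemmas on displayed quartets unnecessary. Beyond the definition of the model, we use only the inequalities of Hoeffding and Pinsker, merge sort, and a standard data structure for trees.

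The algorithm is entirely that of [8], and the formulas in Lemma 1 are known. The tree case appears in [4], and the cycle case in [13, 5] (see also Proposition 9 in [2]). Conditioning and exchangeability are standard tools in those papers. Our contribution is the direct derivation on the path and the short proof built on it.

Section 2 gives terminology and assumptions. Section 3 describes NetCS and proves the result. Section 4 concludes.

## 2 Background

**Phylogenetic Networks.** Let $N^+$ be a rooted binary phylogenetic network on a set $S$ of $n$ species, also called taxa. A *hybrid* is a vertex with two incoming edges, called *reticulation edges*. We assume that $N^+$ is *level-1*: its cycles, ignoring direction, are vertex-disjoint. Each cycle then consists of two directed paths from a *top* vertex $r$ to a hybrid. We also assume that $N^+$ is *metric*: reticulation edges have nonnegative lengths, other edges have positive lengths, and the two edges into each hybrid have positive inheritance probabilities that sum to 1.

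**Blobs and Blocks.** The cycles are the non-trivial *blobs*. Deleting one partitions $S$ into nonempty *blocks*, whose number $m$ is the *degree* of the blob. The *tree of blobs* $T_N$ is the unrooted tree on $S$, without degree-2 vertices, obtained by contracting each cycle. Its vertices of degree at least 5 correspond to the blobs of degree at least 5 and determine their blocks. Only these blobs are considered below.

For a given blob, number the blocks $P_0,\dots,P_{m-1}$ in their *circular order* around the cycle. Let $P_i$ attach at vertex $u_i$, where $u_0$ is the hybrid. We call $P_0$ the *hybrid block*, and $P_1$ and $P_{m-1}$ the *pivots*. If $u_i\ne r$, then $P_i$ lies below a cut edge leaving $u_i$. If $u_i=r$, then $P_i$ consists of the taxa not below $r$. If all taxa are below $r$, then $r$ has no block.

A *transversal* is a set of four taxa from four different blocks of a blob. We name its taxa by their block indices, so $ab|cd$ is the quartet that pairs the taxa from $P_a$ and $P_b$.

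**Model and Data.** Under the NMSC, one lineage per species is traced toward the root. Each pair of lineages on a common edge coalesces at rate 1. At a hybrid, each lineage independently chooses an incoming edge according to the inheritance probabilities. An edge of infinite length lies above the root. The rules ignore labels, so lineages at the same vertex are *exchangeable*. Restricting the gene tree to a subset of taxa has the same law as tracing only their lineages.

The data are $k$ independent unrooted gene trees on $S$ drawn from this model. For four taxa, the *expected* qCF vector $q$ lists the probabilities of the three quartets, and the *observed* vector $\hat q$ lists their frequencies in the data.

**Hypothesis Tests.** NetCS uses either the T3 test [10] or the cut test [1]. The null set $\Theta_0$ of the T3 test consists of the probability vectors whose two smallest entries are equal. For the cut test, it consists of those with some two entries equal. Both sets are closed. The likelihood ratio statistic and $p$-value are

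$$\lambda=2k\min_{\theta\in\Theta_0}\mathrm{KL}(\hat q\,\|\,\theta),\qquad p=\mathbb P[D^2\ge\lambda],$$

where $\mathrm{KL}(x\|y)=\sum_i x_i\log(x_i/y_i)$. Here $D$ is the distance from a standard normal point in the plane to a union of three lines or half-lines, one of which contains the origin. These represent $\Theta_0$ in standardized coordinates (Theorem 3.1 and Proposition 4.1 in [10]). Their positions may depend on the data and will not matter.

For the cut test, we assume as in [8] that every transversal meeting $P_0$ has three distinct expected qCFs. For the T3 test, we make no further assumption.

**Standard Tools.** Hoeffding's inequality says that the mean of $k$ independent $\{0,1\}$-valued variables deviates from its expectation by $\delta$ or more with probability at most $2e^{-2k\delta^2}$. Pinsker's inequality says that $2\,\mathrm{KL}(x\|y)\ge\|x-y\|_1^2$. Lowest common ancestors in a rooted tree can be found in constant time after linear preprocessing [6]. As in [8], evaluating a test on a given $\hat q$ counts as constant time.

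## 3 Methods

NetCS solves the following problem.

- **Input:** The tree of blobs $T_N$ and $k$ unrooted binary gene trees.
- **Output:** A hybrid block and a circular order, up to rotation and reversal, for each vertex of degree at least 5. These specify the cycle that replaces the vertex in the output network.

Each blob is processed by majority voting, pivot scanning, and sorting. The data are accessed through *queries* on four distinct blocks. A *single* query returns $\hat q$ for one transversal of these blocks, and an *averaged* query returns the mean of $\hat q$ over all their transversals. In *fast mode*, one representative taxon is kept per block and all queries are single. Otherwise, all taxa are kept, the voting rounds use single queries, and scanning and sorting use averaged queries.

### 3.1 Opening the Cycle

Fix a blob. Let $\gamma\in(0,1)$ be the inheritance probability of the reticulation edge on the side of $u_1$. For $0<a<b$, let $\ell_{ab}$ be the length of the arc from $u_a$ to $u_b$ that avoids $u_0$. This arc contains no reticulation edge, so $s_{ab}=1-e^{-\ell_{ab}}$ lies in $(0,1)$.

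▶ **Lemma 1.** *The expected qCFs of a transversal are*

$$\big(q_{ab|cd},\ q_{ac|bd},\ q_{ad|bc}\big)=\big(z+s_{bc},\ z,\ z\big)\qquad\text{for }0<a<b<c<d,\tag{1}$$

$$\big(q_{0a|bc},\ q_{0b|ac},\ q_{0c|ab}\big)=\big(z+\gamma s_{ab},\ z,\ z+(1-\gamma)s_{bc}\big)\qquad\text{for }0<a<b<c,\tag{2}$$

*where in each case $z>0$ makes the entries sum to 1.*

**Proof.** Trace the four lineages. At most one passes through $u_0$. Condition on the reticulation edge it takes and delete the other; if no lineage passes through $u_0$, delete either. The cycle becomes a path directed away from $r$.

Let $v_1,v_2,v_3,v_4$ be the attachment vertices of the four taxa in path order, and number the lineages accordingly. If $v_i\ne r$, lineage $i$ meets no other lineage until it enters the path at $v_i$, and it then moves toward $r$. If $v_i=r$, it can meet the others only above $r$.

Let $\ell$ be the length of the segment $[v_2,v_3]$, and let $w$ be its vertex closest to $r$ along the path. Lineages 1 and 2 share the segment $[v_2,w]$, and lineages 3 and 4 share $[w,v_3]$; one of these segments may have no edges. Every other shared edge is above $w$. The two segments have total length $\ell$, so with probability $1-e^{-\ell}$ a coalescence occurs on at least one of them. The quartet is then $12|34$.

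Otherwise, at least three lineages reach $w$ without having coalesced. Indeed, if $w$ is interior to $[v_2,v_3]$, then $w=r$ and all four do. If $w=v_3$, then lineages 1 and 2 do, together with lineage 3 if $v_3\ne r$ and lineage 4 if $v_3=r$. The case $w=v_2$ is symmetric. These three lineages are exchangeable, and permuting three labels permutes the three quartets transitively. Hence the quartets are equally likely in this event.

Thus $13|24$ and $14|23$ have equal probability, and the probability of $12|34$ exceeds theirs by $1-e^{-\ell}$. The path order $a,b,c,d$ gives (1). For (2), the path order is $0,a,b,c$ with probability $\gamma$ and $a,b,c,0$ with probability $1-\gamma$. In both formulas the total excess is less than 1, so $z>0$. ◀

Vector (1) lies in both null sets. Vector (2) has a unique smallest entry, so it lies outside the T3 null set. It lies outside the cut null set by our assumption, which reads $\gamma s_{ab}\ne(1-\gamma)s_{bc}$. For given edge lengths, this excludes only finitely many values of $\gamma$.

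The next lemma concerns the tests alone.

▶ **Lemma 2.** *Fix $C>0$ and a probability vector $q$ with three positive entries. Consider all observed vectors with $\|\hat q-q\|_\infty\le C/\sqrt k$. If $q\notin\Theta_0$, their $p$-values tend to 0 uniformly as $k\to\infty$. If $q\in\Theta_0$, their $p$-values are bounded below by a positive constant independent of $k$.*

**Proof.** Suppose $q\notin\Theta_0$. For large $k$, the $\ell_1$-distance from $\hat q$ to $\Theta_0$ is at least some fixed $\eta>0$, so $\lambda\ge k\eta^2$ by Pinsker's inequality. Since $D$ is at most the distance from the normal point to the origin, $p\le\mathbb P[\chi^2_2\ge k\eta^2]\to0$.

Suppose $q\in\Theta_0$. From $\log x\le x-1$ we get

$$\lambda\le 2k\,\mathrm{KL}(\hat q\|q)\le 2k\sum_i\frac{(\hat q_i-q_i)^2}{q_i}\le 2C^2\sum_i\frac1{q_i}=:L.$$

In the disc of radius $R$ about the origin, the points within $\sqrt L$ of any three given lines cover area at most $12R\sqrt L$. Choose $R$ with $\pi R^2-12R\sqrt L\ge1$. Then $D^2\ge\lambda$ on a subset of the disc of area at least 1, so $p\ge e^{-R^2/2}/(2\pi)$. ◀

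The rest of the proof uses only two properties of the data.

- **Hybrid rule.** Every query that includes $P_0$ has a smaller $p$-value than every query that omits it.
- **Median rule.** In every query that includes $P_0$, the strictly lowest qCF belongs to the quartet that pairs $0$ with the median of the other three indices.

▶ **Lemma 3.** *With probability tending to 1 as $k\to\infty$, both rules hold at every blob, for all single and averaged queries.*

**Proof.** Fix $\epsilon\in(0,1)$ and choose $C$ with $6n^4e^{-2C^2}=\epsilon$. There are at most $3n^4$ observed qCFs. By Hoeffding's inequality and a union bound (as in [12, 8]), all are within $C/\sqrt k$ of their expectations with probability at least $1-\epsilon$. Averaged queries then satisfy the same bound, because (1) and (2) depend only on the blocks.

On this event, for all sufficiently large $k$, the median rule follows from (2). The hybrid rule follows from Lemma 2 applied to the finitely many vectors (1) and (2). Since $\epsilon$ was arbitrary, the lemma follows. ◀

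The rules cover all possible queries at once, so it does not matter that NetCS chooses its queries adaptively or at random.

### 3.2 Hybrid Majority Voting

NetCS holds $\nu$ voting rounds, with $\nu=1$ in fast mode and $\nu=m-3$ otherwise. Each round uses the 3-fix, 1-alter search of [7]:

1. Divide the blocks into four nonempty groups and pick one *anchor* taxon in each group.
2. For each kept taxon, test the set consisting of that taxon and the anchors of the other three groups.
3. Take a tested set with the smallest $p$-value and give one vote to each of its four blocks.

A block with strictly the most votes is returned. If there is none, NetCS takes the five blocks with the most votes, breaking ties arbitrarily, and tests each choice of four of them. It returns the block omitted from the test with the largest $p$-value. This use of five blocks goes back to the identifiability argument in [5].

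▶ **Theorem 1.** *Under the hybrid rule, voting returns $P_0$, for any $\nu\ge1$ and any choice of groups and anchors.*

**Proof.** Every tested set is a transversal, and in each round every kept taxon occurs in some tested set. Hence some tested set meets $P_0$, and by the hybrid rule so does the winning set. Thus $P_0$ receives $\nu$ votes, the most possible, and a strict winner must be $P_0$.

Only $4\nu$ votes are cast, so at most four blocks receive $\nu$ votes. Therefore $P_0$ is among the top five. Exactly one of the five final tests omits $P_0$, and by the hybrid rule it has the largest $p$-value. ◀

### 3.3 Pivot Scanning and Circular Order Sorting

The scan holds two non-hybrid blocks and visits the remaining ones in any order. At each step it queries $P_0$, the two held blocks, and the new block. It discards the block paired with $P_0$ in the quartet of lowest qCF and holds the other two.

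NetCS then takes one of the two surviving blocks, $P_a$, and merge sorts the blocks other than $P_0$ and $P_a$. It places $P_i$ before $P_j$ if $\hat q_{0i|aj}<\hat q_{0j|ai}$, and after $P_j$ otherwise. The output is $P_0,P_a$ followed by the sorted list.

▶ **Theorem 2.** *Given $P_0$, and under the median rule, the scan returns the two pivots and the sort returns the circular order.*

**Proof.** Each step of the scan discards the median of three indices. It therefore never discards the smallest index $1$ or the largest index $m-1$, so these are the survivors.

Reversing the numbering preserves medians, so we may assume $a=1$. The median of $\{1,i,j\}$ is $\min(i,j)$. Hence $P_i$ is placed before $P_j$ exactly when $i<j$, and the output is $P_0,P_1,\dots,P_{m-1}$. ◀

### 3.4 Theoretical and Practical Considerations

We now obtain the main result of [8].

▶ **Corollary 1.** *Under the assumptions of Section 2, and given the true tree of blobs, NetCS is statistically consistent in both modes: with probability tending to 1 as $k\to\infty$, it returns the correct hybrid block and circular order of every blob of degree at least 5. In fast mode, it computes qCFs for $O(n\log n)$ four-taxon subsets and takes $O(n\log(n)k)$ time. Otherwise, it takes $O(n^2\log(n)k)$ time.*

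**Proof.** Consistency follows from Lemma 3 and Theorems 1 and 2. It remains to count operations.

*A single query takes $O(k)$ time.* Root the gene trees, record depths, and preprocess for lowest common ancestors, in $O(nk)$ total time. The number of edges between two leaves of a gene tree is then available in constant time. The quartet on four leaves is the pairing with the smallest sum of these distances.

*An averaged query takes $O(nk)$ time* (compare [11]). A gene tree has quartet $ab|cd$ exactly when deleting some vertex leaves $a$, $b$, and $\{c,d\}$ in three different components, and this vertex is unique. The number of transversals of $P_a,P_b,P_c,P_d$ with this quartet is therefore

$$\sum_v\ \sum_{(I,J,K)}|P_a\cap I|\,|P_b\cap J|\,|P_c\cap K|\,|P_d\cap K|.$$

Here $v$ ranges over internal vertices, and $(I,J,K)$ over the six orderings of the three leaf sets around $v$. One traversal gives all the intersection sizes in $O(n)$ time per gene tree.

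*Totals.* The tree $T_N$ has fewer than $2n$ edges, so the blob degrees sum to less than $4n$. To obtain representatives of all blocks in $O(n)$ time, root $T_N$ at a leaf and store one descendant leaf at each vertex. The root leaf represents the block on the parent side.

At a blob of degree $m$, tie breaking, scanning, and sorting make $O(m\log m)$ queries. In fast mode, the voting round adds $O(m)$ queries. Summing over blobs gives $O(n\log n)$ single queries and $O(n\log(n)k)$ time.

Otherwise, listing the blocks takes $O(n)$ time, the voting rounds make $O(mn)$ single queries, and each other query takes $O(nk)$ time. This is $O(m\log(m)nk)$ per blob and $O(n^2\log(n)k)$ in total. ◀

**Number of Gene Trees.** The finite-sample bounds for scanning and sorting in [8] also follow. Let $\Delta$ be the smallest value of $\gamma s_{ab}$ or $(1-\gamma)s_{bc}$ occurring in (2), over all blobs. Let $F$ be the number of transversals that meet the hybrid block of their blob. The median rule holds if all their qCFs have error below $\Delta/2$. By Hoeffding's inequality, this has probability at least $1-\epsilon$ once

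$$k\ge\frac{2}{\Delta^2}\log\frac{6F}{\epsilon}.$$

Theorems 2 and 3 of [8] have the same expression, with the minimum and the count taken over a family of four-taxon subsets that contains ours.

**Anomalous Quartets.** The T3 test is presented in [8] with the extra assumption that the network is class-1 quartet-nonanomalous. Our proof does not need it. By (1), every query that omits the hybrid block has its expected vector in the T3 null set, whatever anomalies occur elsewhere in the network.

## 4 Conclusions

The consistency of NetCS rests on one calculation with four lineages on a path. It gives a rule for detecting the hybrid block and a rule for finding the median of three other blocks. Voting succeeds because the hybrid block earns a vote in every round. Scanning succeeds because discarding medians preserves the two ends of the path. Sorting succeeds because the median of an end and two other blocks is the one nearer that end. Like the original result, this argument assumes a correct tree of blobs, and it gives no guarantee when that tree contains errors.
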